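# Small Gain Errors Can Force Exponential Transmission Rates from Almost Every Initial State in Directed Event-triggered Consensus

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the consensus protocol in which an agent broadcasts when its estimation error reaches a fixed fraction of its local disagreement. For single integrators with exact gains, $N$ agents make at most $N$ broadcasts per period. We construct weighted directed networks of bounded degree in which an arbitrarily small constant gain error at two agents raises the long-run rate to order $2^{N/13}$ per period or more. This happens from every initial state outside one hyperplane, while consensus is reached at an exponential rate independent of $N$. The weights are tuned to the error, and the effect persists on an open set of gains. For any controllable linear agents on a complete graph, any gain, and any threshold below the reciprocal of the largest Laplacian eigenvalue, arbitrarily small time-varying gain errors produce exponentially many broadcasts from some initial state. Under the corresponding threshold condition, an upper bound shows that exponential growth is the worst possible on any graph. Adding a second threshold reduces the rate to $O(N^2)$.**

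## I. Introduction

Event-triggered consensus is meant to save transmissions [2], [5]. In one standard scheme, each agent compares its estimation error with its disagreement, computed from broadcast values only. This rule appears in [3] for single integrators. Amini, Zeinali, Asif and Mohammadi [1] combine it with the model-based estimates of [4] for general linear agents. They co-design the event-triggering threshold (ET) and the control gain for a prescribed convergence rate under gain uncertainty, and they favour a large ET and a small gain in order to make events sparse. Three questions about the resulting traffic remain.

Firstly, how does it scale with the network size? It is noted in [6, Remark 5.2] that the analysis in [3] does not exclude an accumulation of events. Later guarantees come from changing the rule, through an additional trigger [6] or a dynamic variable [7]. We know of no published estimate of the growth in $N$ for the unmodified rule.

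Secondly, does a design with resilient convergence also have resilient traffic? Relative triggers are known to be vulnerable to additive disturbances and noise [8], and to zero crossings of a continuously measured disagreement [9]. Neither occurs in the model of [1].

Third, is bad behaviour confined to exceptional initial states? Exponential examples for the simplex method [10] are removed by random perturbation of the data [11], and one might expect random initial states to have the same effect here. The closest comparison with periodic sampling that we know is [12]. It shows that periodic control outperforms a constant-level trigger in large noisy networks at equal transmission rates.

The contributions of this paper are as follows.

(i) For single integrators on suitably weighted directed graphs, a rate exponential in $N$ is reached from every initial state outside a hyperplane. The only perturbation is a small constant gain error at two agents (Theorem 1). This is the main result.

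(ii) For controllable linear agents on the complete graph, no gain and no ET in the range used in [1] prevents exponentially large bursts. Here the initial state and the time-varying gain errors are chosen adversarially (Theorem 2).

(iii) When the ET times the Laplacian norm is below one, the rate is at most exponential. A second threshold makes it quadratic (Theorem 3).

The proof of (i) treats the agents as integrate-and-fire oscillators, whose phase locking is a classical subject [13], [14]. Its central step is a frequency doubler that locks from any state.

## II. Preliminaries and Problem Statement

Table I collects the notation. The agents obey
$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^n,\quad 1\le i\le N. \tag{1}$$
All agents broadcast at time $0$. If $t'$ is the latest broadcast time of agent $i$, its estimate is $\hat x_i(t)=\mathrm e^{A(t-t')}x_i(t')$. Its error and disagreement are
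$$e_i=\hat x_i-x_i,\qquad z_i=\sum_j a_{ij}(\hat x_i-\hat x_j). \tag{2}$$
Given the ET $\phi>0$, agent $i$ broadcasts as soon as
$$\|e_i\|\ge\phi\|z_i\|\quad\text{and}\quad e_i\ne0. \tag{3}$$
The second condition only suppresses messages that carry no information. The control law is
$$u_i=(K+\Delta_i(t))z_i. \tag{4}$$

TABLE I: Notation.

| Notation | Definition |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean norm and induced matrix norm |
| $a_{ij}\ge0$ | Weight with which agent $i$ listens to agent $j$ |
| $L$ | Laplacian matrix |
| $\mathcal C(t)$ | Total number of broadcasts in $(0,t]$ |

**Assumption 1.** Each $\Delta_i$ is measurable and satisfies $\|\Delta_i(t)\|\le\delta$.

Communication is instantaneous, and an event instant is resolved in *rounds*. All agents satisfying (3) broadcast together, the disagreements are updated, and (3) is tested again. No agent broadcasts twice at one instant. After the last round each agent has $\|e_i\|<\phi\|z_i\|$ or $e_i=z_i=0$, so the next instant is strictly later. Signals are right-continuous, and
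$$\|e_i(t)\|\le\phi\|z_i(t)\|. \tag{5}$$

**Objectives:** We ask how fast $\mathcal C(t)$ can grow with $N$, from which initial states this growth occurs, and how it can be prevented while keeping (5).

## III. Problem Formulation and Results

***A. Consensus to Phase Locking***: In this subsection and the next, $A=0$, $B=1$, $K=-1$, and the gains $g_i=1-\Delta_i$ are constant. We measure time in units of $\phi$ and multiply the weights by $\phi$. Then $\phi=1$, and between events
$$\dot x_i=-g_iz_i,\qquad \dot e_i=g_iz_i.$$
Fix $0<\delta\le10^{-4}$ and put
$$\sigma=\tfrac1{200},\qquad \gamma=\tfrac\sigma2,\qquad T=\tfrac1{1-\delta},\qquad \rho=\mathrm e^{-\gamma T}.$$
The *staircase* $S_{P,f}$ equals $\mathrm e^{-\gamma(k+f)P}$ on $[(k+f)P,(k+1+f)P)$ for each $k\in\mathbb Z$.

**Definition 1.** An agent *locks* to $XS_{P,f}$, where $X\neq0$, if all but finitely many of its broadcast times can be indexed by consecutive integers so that
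$$t_k=(k+f)P+o(1),\qquad \mathrm e^{\gamma t_k}x(t_k)=X+o(1).$$
It is *quiet* if $\mathrm e^{\gamma t}\hat x(t)\to0$.

For an agent with total weight $\sum_ja_{ij}=\sigma$, we drop the index and write
$$z=\sigma\hat x-w,\qquad w=\sum_ja_{ij}\hat x_j.$$

**Lemma 1.** There is an absolute constant $C$ such that every agent with gain $1$ and total weight $\sigma$ satisfies
$$\limsup_{t\to\infty}\mathrm e^{\gamma t}(|x|+|\hat x|+|z|)\le C\limsup_{t\to\infty}\mathrm e^{\gamma t}|w|.$$

*Proof.* By (5), $|e|\le|z|\le(\sigma|x|+|w|)/(1-\sigma)$. Since $\dot x=-\sigma x-\sigma e+w$, we get $\frac{d}{dt}|x|\le-0.9\sigma|x|+2|w|$ almost everywhere. The claim follows from $0.9\sigma>\gamma$. □

The next lemma converts a small difference in period into a prescribed difference in phase.

**Lemma 2.** Let $f\in[0.04,0.96]$ and $\chi=1-\delta/(1-f)$. Suppose that an agent with gain $1$ listens to a single neighbour, with weight $\sigma_f=1-\rho\chi$. If that neighbour holds $S_{T,0}$, then from any initial state the agent locks to $X_fS_{T,f}$. The constant $X_f>0$ does not depend on the initial state.

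*Proof.* Put $y_k=\rho^{-k}z(kT)$ and $\beta=\sigma_f(1-\rho)/\rho$. At time $kT$ the neighbour raises $z$ by $\beta\rho^k$. A broadcast by the agent changes $z$ by $-\sigma_fe$. When $e=z$, this multiplies $z$ by $\rho\chi$.

Suppose that $z\le0$ forever. Then $e\le0$, so every broadcast raises $z$. If $z(kT)<0$, a broadcast with $e=z$ occurs before $(k+1)T$, because $T>1$. Hence $y_{k+1}\ge\chi y_k+\beta$ for all $k$. This forces $y_k>0$ eventually, a contradiction.

Once $z>0$, the neighbour cannot trigger the agent, all broadcasts have $e=z$, and $z$ stays positive. Between the neighbour's broadcasts, $e/z$ rises at unit speed and restarts from $0$ on reaching $1$. For large $k$ we therefore have $\vartheta_k:=e(kT)/z(kT)\in[0,1)$. The agent broadcasts $n_k=\lfloor\vartheta_k+T\rfloor\ge1$ times in $(kT,(k+1)T]$, and
$$y_{k+1}=\frac{(\rho\chi)^{n_k}}{\rho}y_k+\beta,\qquad
\vartheta_{k+1}=(\vartheta_k+T-n_k)\Big(1-\frac\beta{y_{k+1}}\Big). \tag{6}$$
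The first equation gives $\limsup y_k\le\beta/(1-\chi)$, and the second then gives $\limsup\vartheta_k\le\chi$. Since $f>\delta$, we have $\chi+T<2$. Thus $n_k=1$ eventually, and
$$y_k\to\frac\beta{1-\chi},\qquad \vartheta_k\to\frac{\chi(T-1)}{1-\chi}=1-fT.$$
The broadcast time is $kT+1-\vartheta_k=(k+f)T+o(1)$. The value broadcast is $\rho^{k+1}(1+y_{k+1}/\sigma_f)$. □

We now define the waveform of the frequency doubler. Let $0<P\le0.11$ and $r=\mathrm e^{-\gamma P}$, so that $1/r<1.001$. Let
$$f\in\mathcal F:=\{0.7,\ 0.75,\ 0.8,\ 1.2,\ 1.25,\ 1.3\},\qquad t_k^*=(k+f)P.$$
Divide the *cycle* $I_k=[(k+0.5)P,(k+1.5)P)$ into three phases, and define $z^*$ as follows.

| Phase | Range of $t/P-k$ | Value of $r^{-k}z^*$ |
|---|---|---|
| Charging | $[0.5,0.6)$ | $Z$ |
| Waiting | $[0.6,1.4)$ | $1$ before $t_k^*$, then $1-\sigma$ |
| Flushing | $[1.4,1.5)$ | $1/2$ |

The constant $Z$ is fixed by $\int_{t_{k-1}^*}^{t_k^*}z^*=r^k$. This gives $ZP/10\in[0.9,1]$, so $Z>80$. On $[t_{k-1}^*,t_k^*)$ put
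$$e^*=\int_{t_{k-1}^*}^tz^*,\qquad \hat x^*=\frac{r^k}{1-r},\qquad x^*=\hat x^*-e^*,\qquad w^*=\sigma\hat x^*-z^*. \tag{7}$$
Then $x^*$ is continuous, $\dot x^*=-z^*$, and $\hat x^*$ is a positive multiple of $S_{P,f}$. The step function $w^*$ satisfies $w^*(t+P)=rw^*(t)$. It jumps exactly at the phase boundaries, and not at $t_k^*$.

**Lemma 3.** Consider an agent with gain $1$ and total weight $\sigma$. Suppose that each of its neighbours is quiet or locks, and that the limiting staircases have pairwise disjoint sets of jump times. Suppose also that replacing the neighbours by their staircases, and the quiet ones by zero, turns $w$ into $cw^*$ with $c\ne0$. Then from any initial state the agent locks to $c\hat x^*$.

*Proof.* By homogeneity we take $c=1$. On cycle $k$, signals are measured in units of $r^k$.

Each late phase boundary corresponds to one broadcast by a locking neighbour, at distance $o(1)$. These broadcasts delimit the *actual* phases. On an actual phase, $w$ is within $o(1)$ of the corresponding value of $w^*$. This also holds between rounds if the phase is taken to change in the round of that broadcast. In particular, $\int_{I_k}|w-w^*|=o(1)$.

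*Step 1: a coarse bound from any state.* Let $E=\limsup_k\sup_{I_k}|e-e^*|$, which is finite by Lemma 1. The difference $d=x-x^*$ satisfies
$$\dot d=-\sigma d-\sigma(e-e^*)+(w-w^*).$$
Since $\sigma/(\sigma-\gamma)=2$, variation of constants gives $|d|\le2.01E+o(1)$. Hence
$$\sigma|\hat x-\hat x^*|\le0.016E+o(1). \tag{8}$$
At the midpoint of a flushing phase, $|e|\le|z|\le0.5+0.016E+o(1)$. Until the next such midpoint, $|e|$ grows by at most $\int|z|\le1+0.002E+o(1)$. As $0\le e^*\le1$,
$$E\le1+1.001(1.5+0.018E),$$
so $E<3$. By (8), in all late cycles $z$ is within $0.1$ of $Z$, $1$ and $1/2$ on the three actual phases.

*Step 2: exactly one broadcast per cycle.* A late cycle starts with $|e|\le0.61$. Charging adds between $0.89$ and $1.01$ to $e$. It causes no broadcast, because $z>79$ throughout.

If the cycle contains no broadcast, it ends with $e\ge0.28$. The next charging phase then ends with $e\ge1.17$, and the agent broadcasts as waiting begins. So some late cycle contains a broadcast.

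After that broadcast, $e$ stays in $[0,0.11]$ until the cycle ends, which is too small for a second one. The next charging phase raises $e$ to at least $0.89$, above the flushing level. By induction, every later cycle contains exactly one broadcast. It occurs during waiting or at the first instant of flushing.

*Step 3: contraction.* Let $t_k$ be the time of this broadcast, and put $\tau_k=t_k-t_k^*$. Let $\pi_k=e(t_k^-)$, so that $\pi_k\in[0.89,1.25]$. Define
$$p_k=\hat x(t_k^-)-\hat x^*(t_k^{*-}),\qquad \ell_k=1+\sigma p_k\in[0.95,1.05].$$
Up to $o(1)$, the waiting level of $z$ is $\ell_k$ before the broadcast and $\ell_k-\sigma\pi_k$ after it. Integrating $z=\sigma\hat x-w$ over $(t_{k-1},t_k)$ gives
$$\pi_k=1+\sigma Pp_k+\ell_k\tau_k-\theta_k+o(1),\qquad\text{where } r\theta_{k+1}:=(\ell_k-\sigma\pi_k)\tau_k. \tag{9}$$
The broadcast lowers $\hat x$ by $\pi_k$, while $\hat x^*$ drops by $1$. Thus $rp_{k+1}=p_k+1-\pi_k$.

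Put
$$U_k=(1-\sigma)p_k,\qquad V_k=(1-\sigma P)p_k+\theta_k,\qquad \omega_k=\ell_k-\pi_k.$$
The preceding relations become
$$\omega_k+\ell_k\tau_k=V_k-U_k+o(1),\qquad rp_{k+1}=U_k+\omega_k,\qquad r\theta_{k+1}=\kappa_k\ell_k\tau_k, \tag{10}$$
where $\kappa_k=1-\sigma\pi_k/\ell_k\in[0,1-\sigma P]$.

If $\tau_k\ge0$, the agent was silent in the waiting phase just before $t_k$, so $\omega_k\ge-o(1)$. If $\tau_k\le0$, condition (3) was met in the waiting phase, so $\omega_k\le o(1)$. Thus $\omega_k$ and $\ell_k\tau_k$ have the same sign up to $o(1)$. Consequently there is $\alpha_k\in[0,1]$ with
$$\omega_k=\alpha_k(V_k-U_k)+o(1),\qquad \ell_k\tau_k=(1-\alpha_k)(V_k-U_k)+o(1).$$
Let $\alpha_k'=\alpha_k+(1-\alpha_k)\kappa_k/(1-\sigma P)$, which also lies in $[0,1]$. By (10),
$$\begin{aligned}
rU_{k+1}&=(1-\sigma)\big[(1-\alpha_k)U_k+\alpha_kV_k\big]+o(1),\\
rV_{k+1}&=(1-\sigma P)\big[(1-\alpha_k')U_k+\alpha_k'V_k\big]+o(1).
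\end{aligned}$$
Since $1-\sigma\le1-\sigma P\le r^2$, we obtain
$$\max(|U_{k+1}|,|V_{k+1}|)\le r\max(|U_k|,|V_k|)+o(1). \tag{11}$$
Hence $U_k,V_k\to0$. It follows that $p_k\to0$ and $\tau_k\to0$, which is locking. □

***B. Network Design***: We now connect the doublers in series.

**Theorem 1.** Consider single integrators with $K=-1$ and any $\phi>0$. Let $0<\delta\le10^{-4}$, $N\ge75$ and $D=\lfloor(N-62)/13\rfloor$. There is a weighted directed graph on $N$ agents with the following properties.

The graph has a spanning tree, and all in-degrees and out-degrees are at most $32$. Moreover, $\phi\|L\|<0.05$, and the nonzero eigenvalues of $\phi L$ lie in $[1/500,1/200]$.

(a) If all gains equal $1$, then $\mathcal C(t)\le Nt/\phi$ for every initial state.

(b) Let $g_1=g_2=1-\delta$, and let all other gains equal $1$. For every initial state with $x_1(0)\ne x_2(0)$, all differences $x_i-x_j$ are $O(\mathrm e^{-t/(400\phi)})$, and the inter-event times of agent $N$ converge to
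$$\frac{\phi}{5(1-\delta)}\,2^{-D}.$$

(c) There is $\eta_0>0$, depending on $N$ and $\delta$, with the following property. For all constant gains within $\eta_0$ of those in (b), and every initial state with $x_1(0)\neq x_2(0)$,
$$\liminf_{t\to\infty}\frac{\mathcal C(t)}t\ge\frac{2^{D+2}}\phi.$$

*Proof.* We keep the normalization $\phi=1$. With exact gains, $e_i(t)=tz_i(0)$ for $t<1$. All agents with $z_i\ne0$ broadcast at time $1$, and all errors are then zero again. This proves (a) on any graph.

The graph has four kinds of agents. We prove (b) as we introduce them.

*Roots.* Agents $1$ and $2$ listen only to each other, with weight $(1-\rho)/2$. Event times are invariant under a common invertible affine change of all states, so we may assume $x_1(0)=1$ and $x_2(0)=-1$. The roots broadcast together at the multiples of $T$, and $\hat x_1=-\hat x_2=S_{T,0}$.

*Clocks.* Let
$$\mathcal F_0=\{(j+s)/10:\ j=0,\dots,9,\ s=0.4,0.5,0.6\}\subset[0.04,0.96].$$
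For each $f\in\mathcal F_0$ there are two clocks. One listens to agent $1$ and the other to agent $2$, each with weight $\sigma_f$. By Lemma 2, these $60$ agents lock to $\pm X_fS_{T,f}$.

*Anchors.* There are $N-62-12D\ge D$ anchors. The first listens to each root with weight $\sigma/2$, so it has $w=0$. Each later anchor listens to its predecessor with weight $\sigma$. By Lemma 1, all anchors are quiet.

*Layers.* For $1\le l\le D$, put $P_l=2^{-l}T/5$. Layer $l$ has $12$ agents, one for each $f\in\mathcal F$ and each sign. By induction on $l$, we choose weights so that each locks to a multiple of $S_{P_l,f}$ of its assigned sign.

Take $w^*$ from (7) with $P=P_l$. Its set of jump times is
$$P_l(\{0.4,0.5,0.6\}+\mathbb Z)=\begin{cases}T(\mathcal F_0+\mathbb Z),&l=1,\\ P_{l-1}(\mathcal F+\mathbb Z),&l>1.\end{cases}$$
It follows that $w^*$ is a linear combination of the $30$ clock staircases if $l=1$, and of the six staircases of layer $l-1$ otherwise. Indeed, matching the jumps in one period matches all of them. The remainder is constant and tends to zero, so it vanishes.

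Each of these staircases is available with both signs. Hence $cw^*$ is obtained with positive weights, using one neighbour per staircase. Choose $c$ with the assigned sign, and small enough that these weights sum to less than $\sigma$. Give the remaining weight to anchor $l$. Lemma 3 completes the induction. No choice depends on the initial state.

Let agent $N$ belong to layer $D$. Its inter-event times tend to $P_D$. All states are $O(\mathrm e^{-\gamma t})$ by Lemmas 1 and 2. This proves (b).

The degree bounds and the spanning tree follow from the construction. The matrix $L$ is block triangular, and its nonzero eigenvalues are $1-\rho$, $\sigma$ and the numbers $\sigma_f$. These lie in $[1/500,1/200]$. The absolute row sums of $L$ are at most $2\sigma$ and its absolute column sums are at most $33\sigma$. Thus $\|L\|\le\sqrt{66}\,\sigma<0.05$.

For (c), move each gain by at most $\eta$. Constants in $O(\eta)$ may depend on the graph, but not on the initial state. If $g_1\ne g_2$, a broadcast by the faster root multiplies the disagreement of the other by $(1+\rho)/2$. For small $\eta$, the other root therefore broadcasts in the next round. After moving the origin to their common limit, the roots hold $(\pm1+O(\eta))S_{T',0}$, with period $T'=T+O(\eta)$ and exponent $\gamma'=\gamma+O(\eta)$.

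Define all staircases and waveforms with $T'$ and $\gamma'$. For a clock of gain $g$, recursion (6) holds with $gT'$ in place of $T$, and with $\rho,\chi,\beta$ changed by $O(\eta)$. The clocks thus lock with phases and amplitudes changed by $O(\eta)$.

The proof of Lemma 1 still applies. It shows that the anchors have scaled size $O(\eta)+o(1)$. It also shows that the term $O(\eta)|z|$, which an agent's own gain error adds to $\dot x$ and $\dot e$, has that scaled size.

Now read every $o(1)$ in the proof of Lemma 3 as $O(\eta)+o(1)$. The numerical inequalities in Steps 1 and 2 have slack, so they persist for small $\eta$. Inequality (11) then gives $p_k,\tau_k=O(\eta)+o(1)$, which is the hypothesis needed by the next layer. After $D$ layers, for small enough $\eta$, agent $N$ eventually broadcasts once in each cycle of length $2^{-D}T'/5$. This proves (c). □

**Remark 1.** If $x(0)$ is drawn from any distribution with a density, conclusions (b) and (c) hold almost surely. In (b) the roots approach each other at exactly the rate $1/(400\phi)$. Reaching accuracy $\epsilon$ therefore takes $\Omega(2^{N/13}\log(1/\epsilon))$ broadcasts as $\epsilon\to0$.

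**Remark 2.** The graph in Theorem 1 is directed, whereas [1] assumes an undirected graph. Its weights depend on $\delta$, and we do not estimate $\eta_0$ or the length of the transient. The signals in deep layers are very small. An absolute dead band would suppress their broadcasts, at the price of exact consensus.

***C. General Linear Agents***: We return to the undirected setting and the general dynamics of [1], and allow the gain errors to vary in time.

**Theorem 2.** Let $(A,B)$ be controllable, let $K$ be arbitrary, and let $\phi,\delta>0$. There is $T^*<\infty$, depending only on these data, with the following property. On the complete graph with $N\ge3$ agents and common weight $a=\lambda/N$, where $0<\phi\lambda<1$, there are an initial state and errors satisfying Assumption 1 for which one agent broadcasts at least $2^{\lfloor(N-3)/12\rfloor}$ times in $(0,T^*]$.

*Proof.* Put $\zeta_i=\mathrm e^{-At}z_i$, $\varepsilon_i=\mathrm e^{-At}e_i$ and $|y|_t=\|\mathrm e^{At}y\|$. Between events, $\zeta_i$ is constant and $\dot\varepsilon_i=-\mathrm e^{-At}Bu_i$. A broadcast by agent $j$ adds $a\varepsilon_j$ to every $\zeta_i$, subtracts a further $\lambda\varepsilon_j$ from $\zeta_j$, and resets $\varepsilon_j$ to zero.

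*Step 1: a transversal crossing.* Choose $K_0$ with $\|K_0-K\|<\delta/2$ and $\operatorname{tr}(BK_0)\ne0$. Let
$$M(s,t)=\int_s^t\mathrm e^{-At'}BK_0\mathrm e^{At'}dt'.$$
The trace of $M(0,t)$ is unbounded, and hence so is its spectral radius. For some $v\neq0$, the ratio $|M(0,t)v|_t/|v|_t$ therefore exceeds $2\phi$ at some time. Its square is analytic and has countably many critical values. After multiplying $K_0$ by a scalar close to $1$, we may assume that the ratio first reaches $\phi$ at a time $t^*$ where its derivative is positive. Put $q^*=-M(0,t^*)v$.

Write $u_i=K_0\mathrm e^{At}\zeta_i+\nu_i$, and call $\nu_i$ the *correction*. Any correction with $\|\nu_i\|\le(\delta/2)|\zeta_i|_t$ is admissible: take $\Delta_i$ equal to $K_0-K$ plus a matrix of rank at most one. By controllability, on any interval a correction linear in $d$ shifts the final error by a prescribed vector $d$.

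Start with zero error and a constant $\zeta$, and shift the error by $d$ during $[0,t^*/2]$. For $(\zeta,d)$ near $(v,0)$, the correction is at most $(\delta/4)|\zeta|_t$. Moreover, $|\varepsilon|_t-\phi|\zeta|_t$ is strictly increasing in a fixed neighbourhood of $t^*$ and negative before it. Given $(s,q)$ near $(t^*,q^*)$, take
$$\zeta=\zeta(s,q):=\frac{|q|_s}{\phi|v|_s}\,v,\qquad d=q+M(0,s)\zeta. \tag{12}$$
This trajectory first meets the threshold at time $s$, with error $q$.

Fix an open interval $J\ni t^*$ so short that (12) applies for all $s\in\bar J$ and all $q$ near $q^*$, and that
$$|M(s,t)y|_{t'}\le\tfrac\phi2|y|_{t'}\qquad(s,t,t'\in\bar J,\ y\in\mathbb R^n). \tag{13}$$
Let $T^*=\sup J$.

*Step 2: timers.* Fix $s\in\bar J$, a vector $b$, and a step function $\mu$ with finitely many jumps. The function $\mu$ records the accumulated additions common to all the $\zeta_i$, round by round.

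For a real number $R$ with $|R|$ large, multiply the trajectory (12) for $q=q^*+b/R$ by $R$. Add $\mu(t)-\mu(s^-)$ to its disagreement and leave its input unchanged. This changes the correction by $O(1)$, so it remains admissible.

On a final interval before $s$ the added term is zero. Earlier, the margin to the threshold is of order $|R|$. The agent therefore first broadcasts in the first round at time $s$, with error $Rq^*+b$.

Afterwards its disagreement is $R(\zeta(s,q^*)-\lambda q^*)+O(1)$. The leading term is nonzero because $\phi\lambda<1$. With zero correction, (13) keeps the agent silent until $T^*$. We call such an agent a *timer*.

*Step 3: resetting a group.* A *kick* adds one vector to all the $\zeta_i$ of a group, in the first round of an instant. Let $s_0<s_1$ lie in $J$. We claim that six kicks in $[s_0,s_1]$ can take a group from any state $(\zeta_i,\varepsilon_i)$ to any state $(\zeta_i',\varepsilon_i')$, provided that no agent satisfies (3) in either state.

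Consider an interval $[s,t]\subset J$ with midpoint $m$. There are nonzero vectors $v_1,v_2$ with
$$M(s,m)v_1+M(m,t)v_2=0.$$
Indeed, both matrices have nonzero trace. If one is invertible, choose a vector outside the kernel of the other and solve. If neither is, take kernel vectors.

Kick by $Rv_1$ at time $s$ and by $R(v_2-v_1)$ at time $m$. On the $j$th half use the input $RK_0\mathrm e^{At'}v_j$. Add to it an input independent of $R$ that brings each error to a prescribed value at time $t$. For large $R$ this is admissible.

At time $t'$ the errors are $-RM(s,t')v_1+O(1)$ on the first half and $RM(t',t)v_2+O(1)$ on the second. By (13), nobody broadcasts. A third kick at time $t$ removes $Rv_2$. Thus three kicks set all errors as desired.

Use this on $[s_0,(s_0+s_1)/2]$ to set the errors to $(\zeta_i-\zeta_i')/\lambda+c$. Choose the common vector $c$ so large that all agents broadcast together after the third kick. Their disagreements become $\zeta_i'+c'$ with a common $c'$.

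Before any further event, begin a second such operation that ends at $s_1$. Let it set the errors to $\varepsilon_i'$, and let its last kick also remove $c'$. This proves the claim.

*Step 4: doubling.* We show the following by induction on $k$. For every nonempty open interval $J'\subset J$, a group of $12k+1$ agents has an execution without kicks that starts from zero errors and ends in $J'$. All its broadcasts lie in $J'$, and its first agent makes at least $2^k$ of them. Agents outside the group are assumed silent.

The case $k=0$ is (12). For the induction step, take two executions in successive, separated subintervals of $J'$. Follow the first, apply Step 3, and then follow the second. This gives at least $2^{k+1}$ broadcasts by the first agent and uses six kicks.

Replace each kick $b$ by two new timers that broadcast at its time, with errors $\pm Rq^*+b/(2a)$. Together they add exactly $b$ to every agent. The old group is therefore unaffected, and the common signal $\mu$ does not depend on this new $R$. Step 2 applies for large $R$, which completes the induction with $12$ new agents.

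Finally, take $k=\lfloor(N-3)/12\rfloor$. At least two agents remain. Make them timers with $s=T^*$ and amplitudes $c_jR$, where the $c_j$ are nonzero and sum to zero. The sum of all initial disagreements is then $O(1)$ as $R\to\infty$. Subtract this sum from the initial disagreement of one remaining agent. Its margin stays of order $R$ until the execution ends, so it stays silent.

Now $\sum_i\zeta_i(0)=0$, and $x_i(0)=\zeta_i(0)/\lambda$ is the required initial state. □

**Remark 3.** Every feasible design in [1, Theorem 1] satisfies $\phi\lambda_N<1$, where $\lambda_N$ is the largest Laplacian eigenvalue. In the notation of that paper, its inequality (13) gives $\tau_4>\epsilon_3\lambda_N^2$ and $\gamma\epsilon_3>1$, while $\phi^{-2}=\tau_4\gamma$. Theorem 2 therefore covers all these designs on the uniformly weighted complete graph.

***D. Upper Bounds***: For $0<\eta<1$, the *two-threshold rule* adds one instruction to (3). An agent that has just received a broadcast also broadcasts if $e_i\neq0$ and $\|e_i\|\ge(1-\eta)\phi\|z_i\|$.

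**Theorem 3.** Consider (1), (2) and (4) on any weighted directed graph under Assumption 1. Put $\Gamma=2\|A\|+\|B\|(\|K\|+\delta)/\phi$.

(a) If $\phi\|L\|<1$, the events of rule (3) do not accumulate, and
$$\mathcal C(t)\le2^{N+1}\Big(1+\frac{7\sqrt N\,\Gamma t}{1-\phi\|L\|}\Big).$$

(b) The two-threshold rule maintains (5) and satisfies $\mathcal C(t)\le N^2\Gamma t/\eta$.

*Proof.* If $\Gamma=0$ there are no events, so assume $\Gamma>0$.

(a) Put $c=\Gamma/(1-\phi\|L\|)$ and $h=1/(7c\sqrt N)$. Consider an interval of length at most $h$ with finitely many events. Let $S$ be the set of agents that broadcast in it.

The vector $\xi=z_S-(L_{SS}\otimes I)e_S$ is unchanged by their broadcasts. By (5), $\|z_S\|\le\|\xi\|/(1-\phi\|L\|)$. Between events we therefore have $\|\dot\xi\|\le c\|\xi\|$ and $\|\dot e_S\|\le\phi c\|\xi\|$.

Let $t_0$ be the first instant by which every agent of $S$ has broadcast in the interval, and put $W=\|\xi(t_0)\|$. Then $\|\xi\|\le2W$ throughout the interval. After $t_0$, including between rounds,
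$$\|e_S\|\le2\phi chW,\qquad \|z_S-\xi(t_0)\|\le4chW.$$
If $W=0$, nobody broadcasts after $t_0$. Otherwise some agent has $\|\xi_i(t_0)\|\ge W/\sqrt N=7chW$, and this agent cannot broadcast after $t_0$.

So at most $|S|-1$ agents broadcast before $t_0$, and at most $|S|-1$ broadcast after it. Let $G(s)$ be the largest count in such an interval when at most $s$ agents broadcast. We have shown that $G(s)\le2G(s-1)+s$, with $G(0)=0$. Hence $G(N)<2^{N+1}$. This excludes accumulation, and covering $(0,t]$ by intervals of length $h$ gives the bound.

(b) Rule (3) remains in force, so (5) holds. After any instant at which agent $i$ sends or receives, either $e_i=z_i=0$ or $\|e_i\|/\|z_i\|<(1-\eta)\phi$. Between such instants this ratio grows at rate at most $\phi\Gamma$, by the usual quotient estimate [15].

Each agent therefore takes part in a first round at most $\Gamma t/\eta$ times in $(0,t]$. There are at most $N\Gamma t/\eta$ event instants, each with at most $N$ broadcasts. □

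**Remark 4.** The two-threshold rule adapts the idea of broadcasting on reception from [6], and it needs no clock. Any convergence guarantee derived from (5) alone applies to it unchanged.

## IV. Numerical Illustration

Table II evaluates the construction of Theorem 1. Its entries come from the proof, not from simulation. Excluding the anchors, the limiting number of broadcasts per root period $\phi/(1-\delta)$ is $62+120(2^D-1)$. The convergence exponent is $1/(400\phi)$ in all three perturbed cases.

TABLE II: Broadcasts per period.

| $N$ | $D$ | Exact gains, at most | Two gains reduced by $0.01\%$, at least |
|---|---|---|---|
| 75 | 1 | 75 | 182 |
| 192 | 10 | 192 | 122,822 |
| 322 | 20 | 322 | 125,829,062 |

## V. Conclusion

Under the relative-threshold rule, gain errors that barely affect convergence can raise the traffic from linear to exponential in the network size. For single integrators on the directed graphs constructed here, this happens from almost every initial state and for an open set of constant gains. For controllable linear agents on the complete graph, time-varying errors cause exponential bursts from some initial state, for every gain and every ET with $\phi\lambda_N<1$. A second threshold removes both effects. We have not determined whether Theorem 1 has an undirected counterpart, or whether its tolerance $\eta_0$ can be made independent of $N$.
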